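\documentclass[final,authoryear,11pt,a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\m}{\mathrm{m}}

\begin{document}
\begin{frontmatter}

\title{Monopoly Pricing with Linear Stochastic Demand:\\
A Short Proof of the Fixed Point Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textbf{Motivation:} In a linear market, a supplier who posts a price $r$
before the demand level $\alpha$ is known expects to earn a constant multiple
of $r\,\ex(\alpha-r)_+$. For nonnegative, non-atomic $\alpha$ with finite mean,
Leonardos, Melolidakis and Koki proved that every optimal price is a fixed
point of the \emph{mean residual demand} function $\m$. They also proved that
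exactly one optimal price exists if $\m(r)/r$ is strictly decreasing and
$\ex\alpha^2$ is finite.
\textbf{Academic/practical relevance:} For unbounded demand, their existence
argument depends on a separate moment theorem, whose proof uses regular
variation. We remove this dependence.
\textbf{Methodology:} We bound the revenue from above by that of a fully
informed supplier, and from below by a parabola that touches it at a chosen
price.
\textbf{Results:} These two inequalities give the whole theorem. The proof
takes no derivative, does not examine the limiting behavior of $\m$, and treats
bounded and unbounded demand together. It does not use the absence of atoms.
\textbf{Managerial implications:} For any positive demand level with finite
second moment, including one given by an empirical distribution, an optimal
price exists and can be found by comparing revenues at the fixed points of
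$\m$.
\end{abstract}

\begin{keyword}
Monopoly Pricing \sep Demand Uncertainty \sep Mean Residual Demand \sep
Fixed Points \sep Unimodality
\MSC[2010] 91B24 \sep 91A65
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A firm that knows its linear demand curve has an easy pricing problem: revenue
is a parabola, and the best price is at its vertex. The problem changes when
the price must be announced before the level of demand is observed. A high
price then gives up all sales in the weak states of the market, so expected
revenue may have several peaks or may fail to attain a maximum.

The main theorem of \citet{LMK} characterizes the optimal prices in this
situation and gives conditions under which there is exactly one. Their
comparative statics and their results on market performance are built on it.
The purpose of this note is to give a short and self-contained proof of that
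theorem.

\paragraph{Model}
A supplier posts a wholesale price $r$, knowing only the distribution of a
positive demand level $\alpha$ with finite mean. Retailers then learn $\alpha$
and order a quantity proportional to $(\alpha-r)_+$. The supplier therefore
maximizes $r\,\ex(\alpha-r)_+$. The solution is expressed through the
\emph{mean residual demand} (MRD) function $\m(r)=\ex(\alpha-r\mid\alpha>r)$.

\paragraph{Results}
Theorem~\ref{thm:main} contains all the assertions of the original theorem.
Every optimal price solves $r=\m(r)$. If $\m(r)/r$ is strictly decreasing and
$\ex\alpha^2<\infty$, then this equation has exactly one solution, that solution
is optimal, and $\ex\alpha/2$ determines whether it lies below the support of
$\alpha$.

The main saving comes from the order of the argument. The original proof first
constructs a fixed point and then concludes that it is optimal. We first obtain
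an optimal price, which is then a fixed point by the first assertion. An
optimal price exists for a simple reason: a fully informed supplier earns
$\alpha^2/4$, so the moment assumption is exactly what is needed to apply
dominated convergence to the revenue. Monotonicity of $\m(r)/r$ serves only to
exclude a second fixed point. A smaller saving concerns the fixed point
equation itself, which we read off from the vertex of a parabola. This step
needs no continuity assumption on the distribution.

\subsection{Related Literature}\label{sub:literature}

\citet{LMK} write expected demand as a tail integral and differentiate it,
using the continuity of the distribution function. They then show that the
continuous function $\m(r)-r$ changes sign, with separate arguments for bounded
and unbounded support. For unbounded support they invoke the case $\beta=1$ of
a moment theorem from the companion paper \citep[Theorem~3.4]{LM}: if $\m(r)/r$
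decreases to $c$ as $r\to\infty$ and $\beta>0$, then $\ex\alpha^{\beta+1}$ is
finite exactly when $c<1/\beta$. That theorem is proved there with the theory
of regularly varying distributions. The pricing result of the companion paper
\citep[Theorem~2.3 and Remark~2.4]{LM} follows the same route, and \citet{KLM}
quote the result without proof. We know of no other proof of the theorem. The
argument below needs none of these steps.

The ideas that we use are familiar in other fields. Comparing an objective with
a simpler function that touches it from below is the basic step of
minorize--maximize algorithms \citep{HL,WL}. There is also an exact link with
least-squares quantization, since
\[
4r(\alpha-r)_+=\alpha^2-\min\{\alpha^2,(\alpha-2r)^2\},\qquad r\ge0.
\]
When $\ex\alpha^2<\infty$, choosing the best price is thus the same as best
approximating $\alpha$ by the two levels $0$ and $2r$. The fixed point equation
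becomes $2r=\ex(\alpha\mid\alpha>r)$, which is the centroid condition of
\citet{Ll}. Our derivation of it corresponds to his device of holding the
partition fixed while optimizing a level. Existence of optimal quantizers under
a moment condition is classical \citep{GL}, and \citet{FP} study the two-level
problem with one level fixed at zero as a way of measuring risk. Accordingly,
we do not claim the existence statement or the centroid condition as new facts.
Our contribution is a proof of the pricing theorem in which each of them
follows from a one-line inequality. No result of the works cited above is used.

\subsection{Outline}

Section~\ref{sec:model} fixes the notation, Section~\ref{sec:main} states and
proves the theorem, and Section~\ref{sec:conclusions} reviews the role of each
assumption.

\section{The Model}\label{sec:model}

The demand level $\alpha$ has distribution function $F$, with $F(0)=0$ and
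$\ex\alpha<\infty$.\footnote{\citet{LMK} assume in addition that $F$ is
continuous.} We write $\F:=1-F$ and denote the ends of the support by
\[
L:=\sup\{r\ge0:F(r)=0\},\qquad H:=\inf\{r\ge0:F(r)=1\}\in(0,\infty].
\]
Thus, $\F(r)>0$ exactly when $r<H$.

In each retail market considered by \citet{LMK}, the total equilibrium order at
wholesale price $r\ge0$ is $\lambda_M(\alpha-r)_+$, where $x_+:=\max\{x,0\}$.
The number of retailers and the form of their competition enter only through
the constant $\lambda_M>0$, which does not affect the supplier's choice. The
supplier is risk neutral and has zero cost. An \emph{optimal price} is
therefore a maximizer over $[0,\infty)$ of
\[
R(r):=r\,\ex(\alpha-r)_+.
\]
This function is positive on $(0,H)$ and zero elsewhere.

The MRD function is $\m(r):=\ex(\alpha-r\mid\alpha>r)$ for $0\le r<H$, and
$\m(r):=0$ for $r\ge H$. The \emph{generalized} MRD function is
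$\ell(r):=\m(r)/r$ for $0<r<H$. Since $\m(0)=\ex\alpha>0$ and $\m(r)=0<r$ for
$r\ge H$, the fixed points of $\m$ are precisely the points of $(0,H)$ at which
$\ell=1$.

\section{Equilibrium analysis: the optimal price from two inequalities}
\label{sec:main}

\subsection{Deterministic Market}

For $a>0$, the parabola $r(a-r)=a^2/4-(r-a/2)^2$ has the unique maximizer
$r=a/2$. A supplier who knows $\alpha$ therefore charges $\alpha/2$, and
\begin{equation}\label{eq:upper}
0\le r(\alpha-r)_+\le\alpha^2/4\qquad\text{for all } r\ge0.
\end{equation}

\subsection{Stochastic Market}

Fix a price $s\in(0,H)$. We have
$(\alpha-r)_+\ge(\alpha-r)\mathbf 1_{\{\alpha>s\}}$, with equality when $r=s$.
Taking expectations and multiplying by $r\ge0$ gives
\begin{equation}\label{eq:lower}
R(r)\ge\F(s)\,r\,\bigl(s+\m(s)-r\bigr),\qquad\text{with equality at } r=s.
\end{equation}
The right side is a positive multiple of the deterministic parabola with
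$a=s+\m(s)$.

\begin{theorem}[Optimal wholesale prices; \citealp{LMK}]\label{thm:main}
Let $\alpha$ have distribution function $F$, with $F(0)=0$ and
$\ex\alpha<\infty$.
\begin{enumerate}
\item[(a)] \emph{Necessary condition:} Every optimal price $r^*$ is a fixed
point of $\m$, that is, $r^*=\m(r^*)$.
\item[(b)] \emph{Sufficient conditions:} Suppose that $\ell$ is strictly
decreasing on $(0,H)$ and that $\ex\alpha^2<\infty$. Then there is exactly one
optimal price $r^*$, and it is the only fixed point of $\m$. Moreover,
$r^*=\ex\alpha/2$ when $\ex\alpha/2<L$, and $L\le r^*<H$ when
$\ex\alpha/2\ge L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) An optimal price earns positive revenue, so $0<r^*<H$. Take $s=r^*$ in
\eqref{eq:lower}. On $[0,\infty)$, the parabola on the right never exceeds
$\max R=R(r^*)$, and it takes this value at $r^*$. Hence $r^*$ is its
maximizer, $r^*=(r^*+\m(r^*))/2$, which is the claim.

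(b) For each value of $\alpha$, the function $r\mapsto r(\alpha-r)_+$ is
continuous and tends to $0$ as $r\to\infty$. By \eqref{eq:upper} and dominated
convergence, $R$ has the same two properties. Since $R$ is positive somewhere,
it attains its maximum on $[0,\infty)$. By (a), every maximizer is a fixed point
of $\m$. There is at most one fixed point, because the strictly decreasing
function $\ell$ takes the value $1$ at most once. So there is exactly one
optimal price $r^*$, and it is the only fixed point.

Finally, if $0\le r<L$, then $\alpha>r$ almost surely and $\m(r)=\ex\alpha-r$.
Such an $r$ is a fixed point exactly when $r=\ex\alpha/2$. Therefore
$r^*=\ex\alpha/2$ if $\ex\alpha/2<L$. Otherwise $[0,L)$ contains no fixed point,
and $r^*\in[L,H)$.
\end{proof}

In economic terms, the supplier's optimal price is the one he would charge if
the demand level were known to equal its average over the states in which he
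sells. The moment condition says that even a fully informed supplier would have
finite expected profit. Note that part (a) and the existence of an optimal
price do not use the monotonicity of $\ell$, and that the rest of the proof
uses it only to know that $\m$ has at most one fixed point.

\begin{remark}[Unimodality]
The original argument also shows that, under the assumptions of (b), $R$
increases strictly on $[0,r^*]$ and decreases strictly on $[r^*,H)$. This is
not part of the theorem, but it follows here too. A strictly concave parabola
has only one local maximizer, so the proof of (a) applies to every local
maximizer of $R$ in $(0,H)$. Hence $r^*$ is the only one. For $0<s\le r^*$, the
maximum of $R$ on $[0,s]$ is positive and cannot be attained at an interior
point, so it is attained only at $s$. For $r^*\le s<H$, the same holds on
$[s,\infty)$. These are the two monotonicity statements.
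\end{remark}

The following examples show that neither assumption of (b) can simply be
omitted.

\begin{example}[Pareto II distribution]
Let $\F(r)=(1+r)^{-2}$ for $r\ge0$. Then $\ex(\alpha-r)_+=1/(1+r)$, so
$\ex\alpha=1$ and $\ell(r)=1+1/r$ is strictly decreasing. However,
$\ex\alpha^2=\infty$, and $R(r)=r/(1+r)$ has no maximizer.
\end{example}

\begin{example}[Two demand levels]
Let $\alpha$ equal $1$ with probability $3/4$ and $3$ with probability $1/4$.
Then $R(r)=r(3/2-r)$ on $[0,1]$ and $R(r)=r(3-r)/4$ on $[1,3]$. Both $3/4$ and
$3/2$ are optimal, with revenue $9/16$. Both are fixed points of $\m$, as (a)
requires, so $\ell$ is not strictly decreasing.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We derived the pricing theorem of \citet{LMK} from two comparisons with the
deterministic market, together with dominated convergence and the extreme value
theorem. For a positive demand level, the proof gives each assumption a single
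role. A finite mean is enough for optimal prices to be fixed points of the MRD
function. A finite second moment ensures that an optimal price exists. Strict
monotonicity of the generalized MRD function makes it unique.

\end{document}
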